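# Local Maxima of the Multilayer Latent Space Likelihood: Definite Combinations and the Exponent (m − 1)/6

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the multilayer latent space model, $m$ networks on $n$ vertices share a $d$-dimensional subspace and have their own degree effects and possibly indefinite interaction matrices. We ask whether pooling layers removes the spurious local maxima of the likelihood or multiplies them. Both happen, and for Gaussian edges and generic interaction matrices a single sign decides which. If every nontrivial linear combination of the interaction matrices is indefinite, then with probability tending to one there is exactly one local maximum at which no vertex has large leverage. If some combination is definite, there are at least of order $n^{(m-1)/6}$ of them, separated by barriers of height $n^{1/3}$, whatever dimension is fitted. This order is exact for the one-dimensional model with self-loops. Spurious maxima of small leverage carry almost no signal, so the correct fit can be recognized without restarts. For random interaction matrices, the two regimes meet near $m=d^2/4$.

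## 1 Introduction

A study that records one network per subject on a fixed set of vertices can pool the subjects to estimate a shared latent geometry. Pooling reduces the statistical error. It also changes the optimization problem, because the pooled likelihood is not concave and is maximized in practice by local ascent. Confidence regions built on the maximum likelihood estimator (MLE) are useful only if the ascent has found it.

We work with the model of Zhang et al. (2020), in the form studied by Xie and Huang (2026). The edges $A_{tij}$, for $t\le m$ and $i<j\le n$, are independent with log-densities $\ell(\theta_{tij};\cdot)$, where
$$
\theta_{tij}=\alpha_{ti}+\alpha_{tj}+x_i^\top Z_tx_j. \tag{1.1}
$$
The positions $x_i\in\mathbb R^d$ are common to all layers. The degree effects $\alpha_{ti}$ and the symmetric interaction matrices $Z_t$ are unrestricted. Xie and Huang prove strong concavity in a shrinking neighborhood of the truth, derive the limiting distribution of the MLE, and use restarts to guard against other local maxima. We ask what lies outside that neighborhood: *how many local maxima are there, and does an additional layer remove them or create them?*

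The expected likelihood does not answer this question. For Gaussian edges it is essentially flat along the subspaces orthogonal to the truth, and the noise decides whether maxima form there. The effect of the noise is itself constant to first order along a sphere of candidate fits. The answer therefore depends on fluctuations at the edge of the noise spectrum.

This article shows that the answer is governed by the linear span of the true interaction matrices. We first prove that a local maximum of small leverage is either the unique one near the truth or almost orthogonal to the truth. The second kind is absent when all nontrivial combinations are indefinite (Theorem 4.1). This also holds for non-Gaussian edges whose log-density has nearly constant curvature. When the span contains a definite matrix, the Gaussian likelihood has at least of order $n^{(m-1)/6}$ local maxima (Theorem 4.2). A matching upper bound holds for $d=1$ with self-loops (Theorem 4.3).

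Earlier work on these likelihoods is local. Ma et al. (2020) and Tian et al. (2026) analyze gradient methods from a spectral start, and Liu et al. (2026) avoid the joint problem by unfolding. For a single fully observed symmetric matrix, least squares has $d+1$ local optima, one for each signature (see Helmke and Shayman, 1995). Spurious optima are absent in many low-rank matrix problems (Ge et al., 2017) and in noiseless Tucker decomposition with three separate factors (Frandsen and Ge, 2022). Draisma and Horobeţ (2016) compute the mean number of critical rank-one approximations of a Gaussian tensor. Ben Arous et al. (2019) find an exponentially large mean number of local maxima when all modes of the tensor grow. Here one mode is fixed, and the count is polynomial.

The scale $n^{-1/6}$ is known in random matrix theory. The closest work is Bao and Cipolloni (2025), who show that the top eigenvalue of a rotating combination of two complex Wigner matrices decorrelates at that angle, and who determine its global extrema. See also Chatterjee (2014) and Bordenave et al. (2020). Our problem requires local maxima in several directions at once, with a signal, a missing diagonal and matrix-valued coefficients. The comparison argument in Section B.2 adapts the Slepian–Gordon bound for the top eigenvalue (Davidson and Szarek, 2001).

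Section 2 states the assumptions, Section 3 introduces the criterion, Section 4 gives the theorems, and Section 5 discusses their limits. All proofs are in the Supplementary Material that follows.

For a tuple of matrices $B=(B_1,\dots,B_m)$, write
$$
\|B\|^2=\sum_t\|B_t\|_F^2,\qquad |||B|||^2=\sum_t\|B_t\|_2^2,\qquad B(w)=\sum_tw_tB_t,
$$
and let $\langle\cdot,\cdot\rangle$ be the inner product of $\|\cdot\|$. Eigenvalues are listed in decreasing order, $\|\cdot\|_{2\to\infty}$ is the largest row norm, and $J=I-\mathbf 1\mathbf 1^\top/n$. For a projection $P$, put $P^\perp=I-P$. A *frame* is a matrix with orthonormal columns. A GOE matrix is symmetric, with independent $N(0,1)$ entries above the diagonal and $N(0,2)$ entries on it.

## 2 Multilayer latent space network and its likelihood

Throughout, $m\ge2$, $d$ and the true interaction matrices $R=(R_1,\dots,R_m)$ are fixed, and $n\to\infty$. The log-likelihood is
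$$
\mathcal L(\alpha,X,Z)=\sum_t\sum_{i<j}\ell(\theta_{tij};A_{tij}),\qquad X^\top\mathbf 1=0,\quad X^\top X=nI_d .
$$
We identify $(X,Z_t)$ with $(XO,O^\top Z_tO)$ for orthogonal $O$. The true positions $X_0=\sqrt n\,U_0$ satisfy the same normalization. Formula (1.1) also defines the diagonal of the matrix $\theta_t$.

**Assumption 1** (Edge distributions). The function $\ell(\cdot\,;x)$ is twice continuously differentiable, and $0<\kappa_1\le-\ell''\le\kappa_2$ on a fixed open interval $\mathcal I$ containing every true $\theta_{tij}$. The scores at the truth have mean zero and uniformly bounded fourth moments. We write $\rho=1-\kappa_1/\kappa_2$.

**Assumption 2** (True parameters).

1. $\|X_0\|_{2\to\infty}$ is bounded.
2. $R\ne0$, and $R_1,\dots,R_m$ have no common invariant subspace other than $0$ and $\mathbb R^d$.

The second condition holds for almost every $R$. It implies $\sum_tR_t^2\succ0$, but allows individual layers to be singular.

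Call a parameter value *$\mu$-regular* if all $\theta_{tij}$ lie in $\mathcal I$ and $\|X\|_{2\to\infty}\le\mu\sqrt n$. The latter condition says that every vertex has leverage at most $\mu^2$. It excludes fits that exploit the missing diagonal by concentrating on one vertex.

**Example 1** (Edge families). For Gaussian edges $N(\theta,\sigma^2)$, the working model of the connectome analysis in Xie and Huang (2026), we have $\mathcal I=\mathbb R$ and $\rho=0$. The *model with self-loops* also observes independent $A_{tii}\sim N(\theta_{tii},2\sigma^2)$. For logistic edges and $\mathcal I=(-b,b)$, we have $\rho=\tanh^2(b/2)$.

## 3 Definite combinations and the geometry of the likelihood

Define
$$
\chi=\min_{\|w\|_2=1}\lambda_1\{R(w)\}.
$$
Then $\chi<0$ exactly when some combination $R(w)$ is definite, and $\chi>0$ exactly when $R(w)$ is indefinite for every $w\neq0$. For $m=2$, $|\chi|$ is the inner numerical radius of $R_1+\mathrm iR_2$ (Cheng and Higham, 1999).

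The remaining case $\chi=0$ has Lebesgue measure zero. This set is semialgebraic, and it has empty interior because subtracting $sw_tI$ from each $R_t$, for a minimizer $w$ and any $s>0$, makes $\chi$ negative.

To see why $\chi$ matters, take a fit that is nearly orthogonal to the truth. Tilt its direction $Xb$ toward a true direction $X_0y$. The signal contributes to the second derivative a positive multiple of $y^\top R(w)y$, where $w_t=b^\top Z_tb$. If $\chi>0$, some tilt increases the likelihood. If $R(w)\prec0$, the signal repels the fit, which is left to follow the top eigenvalues of the noise in the combined layer $A(w)$. These fluctuate on the scale $n^{-1/6}$ in each of the $m-1$ directions of $w$.

**Example 2** (Adding a layer). Let
$$
R_1=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad R_2=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad R_3=I_2 .
$$
The first two layers have $\chi=1$, and the three together have $\chi=-1$. Any definite layer forces $\chi<0$. This covers every model with $d=1$, as well as the multilayer simulation designs of Xie and Huang (2026).

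**Proposition 3.1.** *Let $R_1,\dots,R_m$ be independent $d\times d$ GOE matrices. Put $q=d(d+1)/2$ and $a=\{8q\log(4/\varepsilon)\}^{1/2}$, where $0<\varepsilon<1$. Then the second part of Assumption 2 holds almost surely. If $m\le q/2-a$, then $\mathbb P(\chi>0)\ge1-\varepsilon$. If $m\ge q/2+a$, then $\mathbb P(\chi<0)\ge1-\varepsilon$.*

## 4 Local maxima of the likelihood

### 4.1 Classification and uniqueness

**Theorem 4.1.** *Suppose Assumptions 1–2 hold. There are $\mu>0$ depending only on $R/\|R\|$, a constant $C$ depending only on $R$, and random variables $\nu_n=O_p(n^{-1/2})$ such that, if $\rho\le\mu$, the following hold with probability tending to one.*

1. *Every $\mu$-regular local maximum is either* informative, *meaning*
$$
n^{-1}\big\|(XZ_tX^\top-X_0R_tX_0^\top)_{t\le m}\big\|\le C\nu_n,
$$
*or* null, *meaning*
$$
\|Z\|+n^{-2}\|X_0^\top X\|_2^2\le C(\nu_n+\rho).
$$
2. *At most one of them is informative. For Gaussian edges, exactly one is.*
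3. *If $\chi>0$, none of them is null.*

*In the Gaussian model with self-loops, these statements hold without the restriction to regular points.*

Because $\mu$ is invariant under rescaling of $R$, the theorem covers logistic and Poisson edges with sufficiently small effects. Xie and Huang (2026, Proposition C.2) show under their assumptions that their box-constrained MLE is stationary and uniformly consistent. If the true $\theta_{tij}$ stay in a compact subset of $\mathcal I$, it is therefore the informative maximum.

No local maximum of this class recovers only part of the subspace. For Gaussian edges, $\|Z\|$ tends to $\|R\|$ at the informative maximum and is $O_p(n^{-1/2})$ at every null one. A regular local maximum with $\|Z\|\ge n^{-1/4}$ is thus the informative one with probability tending to one, whatever the sign of $\chi$.

### 4.2 The number of spurious maxima

In the next theorem the fitted dimension $k$, the number of columns of $X$, may differ from $d$.

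**Theorem 4.2.** *Suppose the edges are Gaussian, with or without self-loops, $\|X_0\|_{2\to\infty}$ is bounded, and $\chi<0$. Fix $k\ge1$ and $\varepsilon>0$. There are $c,C>0$ such that, for all large $n$, with probability at least $1-\varepsilon$ the log-likelihood has at least*
$$
c\,n^{(m-1)/6}
$$
*local maxima with $\|Z\|\le Cn^{-1/2}$ and $\|X\|_{2\to\infty}\le Cn^{1/3}$. They can be chosen so that every continuous path joining two of them contains a point where $\mathcal L$ is at least $n^{1/3}$ below its values at both ends.*

These maxima are $\mu$-regular for large $n$, so Theorems 4.1 and 4.2 describe the same class of points. In Example 2, two layers give a single regular local maximum, and adding the third gives at least of order $n^{1/3}$. Fitting extra dimensions does not remove them.

**Theorem 4.3.** *In the Gaussian model with self-loops, let $d=k=1$ and suppose Assumption 2 holds. For every $\varepsilon>0$ there are $c,C>0$ such that, for all large $n$, with probability at least $1-\varepsilon$ the total number of local maxima lies between $c\,n^{(m-1)/6}$ and $C\,n^{(m-1)/6}$.*

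## 5 Discussion

Pooling has two opposite effects. It removes the maxima that recover only some of the latent directions. Once the layers span a definite matrix, it also multiplies the maxima that fit only noise.

Several questions remain open.

- We prove that the exponent is exact only in the setting of Theorem 4.3. For $k\ge2$, our construction uses only fitted interaction matrices close to multiples of the identity, and the true exponent may be larger.
- We do not claim that the spurious maxima have bounded rows, so they need not lie in the fixed box of Xie and Huang (2026).
- Growing $m$, the boundary case $\chi=0$, and links with strongly varying curvature are not covered.

---

# Supplementary Material

Sections A, B and C prove Theorems 4.1, 4.2 and 4.3. Section D contains two technical lemmas and the proof of Proposition 3.1.

## A Proof of Theorem 4.1

### A.1 The score at a local maximum

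Dividing $\theta$ by $\|R\|$ leaves $\rho$ unchanged, so assume $\|R\|=1$. Put
$$
U=X/\sqrt n,\quad P=UU^\top,\quad P_0=U_0U_0^\top,\quad S_t=U_0R_tU_0^\top,\quad \Theta_t=UZ_tU^\top,\quad \Lambda=\sum_tZ_t^2 .
$$
Let $G_t$ have off-diagonal entries $\ell'(\theta_{tij};A_{tij})/(n\kappa_2)$ and zero diagonal. Let $G^0$ be the tuple $G$ at the truth $\theta^0$, and set
$$
\nu=|||G^0|||+\|U_0\|_{2\to\infty}.
$$
By Latała (2005), $\nu=O_p(n^{-1/2})$. We argue on the event $\nu\le\mu$, with constants depending only on $R$. A small $\epsilon_0$ is fixed in Step 3, and $\mu$ is then taken small relative to $\epsilon_0$.

For two regular points, $\Delta=(\theta'-\theta)/n$ is the orthogonal sum of a degree part $(a_t\mathbf 1^\top+\mathbf 1a_t^\top)_t$ and
$$
D=\Theta'-\Theta=PD+P^\perp DP'.
$$
The diagonal of the degree part has norm at most $\sqrt{2/n}\,\|\Delta\|$. By Cauchy–Schwarz, the diagonals of $PD$ and $P^\perp DP'$ each have norm at most $\mu\|D\|$. Since $n^{-1/2}\le\nu\le\mu$,
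$$
\|\operatorname{diag}\Delta\|\le4\mu\|\Delta\|. \tag{A.1}
$$

Fix a regular local maximum. For unit vectors $b$ and $v\perp\mathbf 1$ and symmetric $W_t$, the curve
$$
(U+svb^\top)(Z_t+sW_t)(U+svb^\top)^\top
$$
stays in the model after whitening. Differentiating along it, and in $\alpha$, gives
$$
G_t\mathbf 1=0,\qquad U^\top G_tU=0,\qquad \sum_tG_tUZ_t=0. \tag{A.2}
$$
The second derivative is nonpositive and $-\ell''\le\kappa_2$, so
$$
2\sum_t(b^\top Z_tb)(v^\top G_tv)+4\sum_tb^\top W_tU^\top G_tv\le\sum_t\|vb^\top Z_tU^\top+UZ_tbv^\top+UW_tU^\top\|_F^2. \tag{A.3}
$$

Now let $\Delta=(\theta^0-\theta)/n$. The mean value theorem and (A.1) give $G=G^0+\Delta+F$, where
$$
\|F\|\le\rho\|\Delta\|+\|\operatorname{diag}\Delta\|\le5\mu\|\Delta\|.
$$
Since $G=JGJ$, we have $\|\Delta-J\Delta J\|\le2\nu+\|F\|$. Also $J\Delta J=S-\Theta$, so $\|\Delta\|\le2\|S-\Theta\|+4\nu$. With $K=J(G^0+F)J$,
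$$
G=S-\Theta+K,\qquad \eta:=|||K|||\le2\nu+10\mu\|S-\Theta\|. \tag{A.4}
$$
By (A.2), $Z_t=U^\top(S_t+K_t)U$. Hence $\|S-\Theta\|\le2+\sqrt d\,\eta$, so $\eta\le C\mu$, and $\|Z\|$, $\|\Delta\|$ and $|||G|||$ are bounded. Bounding the diagonals of $S$ and $\Theta$ separately also gives
$$
\eta\le C(\nu+\rho)+\mu\|Z\|. \tag{A.5}
$$
Finally, the last equation of (A.2) yields
$$
P_0^\perp U\Lambda=P_0^\perp\sum_tK_tUZ_t. \tag{A.6}
$$

With self-loops, take $G_t=(A_t-\theta_t)/n$. Then $F=0$, and regularity is never used.

### A.2 Completing the proof

Let $\epsilon^2$ be the smallest eigenvalue of $\Lambda$, with $\epsilon\ge0$.

■ **Step 1. The case $\epsilon\ge\epsilon_0$.** By (A.6),
$$
\|P_0^\perp U\|_F\le\eta(\operatorname{tr}\Lambda^{-1})^{1/2}\le\sqrt d\,\eta/\epsilon_0.
$$
Since $\Theta_t=P(S_t+K_t)P$, we get $\|S-\Theta\|\le C\eta/\epsilon_0$. For small $\mu$, (A.4) then gives $\|S-\Theta\|\le C\nu/\epsilon_0$. The point is informative.

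■ **Step 2. A second-order bound.** In (A.3), let $b$ be an eigenvector of $\Lambda$ for $\epsilon^2$, and let $v$ be orthogonal to $\mathbf 1$ and $U$. Put $a_t=U^\top G_tv$ and $W_t=a_tb^\top+ba_t^\top$. The first term on the left is $O(\epsilon)$, the second is $2\|W\|^2$, and the right side is $2\epsilon^2+\|W\|^2$. Thus
$$
2\sum_t\|a_t\|_2^2\le\|W\|^2\le C\epsilon.
$$
The columns of $G_tU$ are orthogonal to $\mathbf 1$ and $U$, so
$$
\|G_tU\|_2^2\le C\epsilon. \tag{A.7}
$$

■ **Step 3. The case $\epsilon<\epsilon_0$.** Put $\zeta=\sqrt{\epsilon_0}+\eta$. Since $P^\perp S_tU=P^\perp(G_t-K_t)U$, (A.7) shows that the commutators $[P,S_t]$ are $O(\zeta)$. For $Q=U_0^\top PU_0$,
$$
U_0^\top[P,S_t]U_0=[Q,R_t],\qquad P_0^\perp[P,S_t]U_0=P_0^\perp PU_0R_t,\qquad Q-Q^2=U_0^\top PP_0^\perp PU_0 .
$$
By Assumption 2, the only symmetric matrices commuting with every $R_t$ are scalar. The first identity therefore puts $Q$ within $C\zeta$ of a scalar matrix. The other two, with $\sum_tR_t^2\succ0$, give $\|Q-Q^2\|_2\le C\zeta^2$. So $Q$ is within $C\zeta$ of $0$ or of $I$.

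In the second case, $U_0^\top U$ is nearly orthogonal and
$$
\epsilon^2\ge\lambda_d\Big(\sum_tR_t^2\Big)-C\zeta.
$$
This is impossible if $\epsilon_0$ and $\mu$ are small. Hence $\|Q\|_2\le1/2$, and the singular values of $P_0^\perp U$ exceed $1/2$.

Now (A.6) gives $\|Z\|^2=\operatorname{tr}\Lambda\le2\sqrt d\,\eta\|Z\|$. With (A.5), this gives $\eta+\|Z\|\le C(\nu+\rho)$. Moreover, $S_tU=G_tU+UZ_t-K_tU$ and $\epsilon\le\|Z\|$, so (A.7) implies
$$
\|U_0^\top U\|_2^2\le C\sum_t\|S_tU\|_2^2\le C(\nu+\rho).
$$
The point is null. This proves part 1.

■ **Step 4. Excluding null maxima.** First, $Z\ne0$ whatever the sign of $\chi$. Suppose $Z=0$. Then $G_tU=0$ by (A.7). By (A.4), some unit vector $v=U_0y$ has $v^\top G_tv\ne0$ for some $t$. Replacing the span of $U$ by that of $U+svb^\top$ leaves the likelihood unchanged, so for small $s\ne0$ we obtain another local maximum. It violates (A.2), because
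$$
(U+svb^\top)^\top G_t(U+svb^\top)=s^2(v^\top G_tv)bb^\top\neq0.
$$

Now let $\chi>0$ and consider a null maximum. Choose $b$ so that $w_t=b^\top Z_tb$ satisfies $\|w\|_2\ge\|Z\|/\sqrt{md}$. Let $y$ be a top eigenvector of $R(w)$. Taking $v=U_0y$ and $W=0$ in (A.3) gives
$$
2(\chi-C\eta)\|w\|_2\le4\|Z\|^2.
$$
For small $\mu$, this contradicts $0<\|Z\|\le C\mu$. This proves part 3.

■ **Step 5. Uniqueness and existence.** Consider two informative maxima. Their scores satisfy $|||G|||+|||G'|||\le C\nu$, and both subspaces are within $C\nu$ of the truth. We may therefore write
$$
\Theta'_t=(U+V)Z''_t(U+V)^\top,\qquad U^\top V=0.
$$
With $D=\Theta'-\Theta$, we have $Z''_t-Z_t=U^\top D_tU$ and $VZ''_t=P^\perp D_tU$. Since $\sum_t(Z''_t)^2$ is bounded below, $\|V\|_F\le C\|D\|$. By (A.2),
$$
\langle G,D\rangle=2\sum_t\langle G_t,V(Z''_t-Z_t)U^\top\rangle+\sum_t\langle G_t,VZ''_tV^\top\rangle=O(\nu\|D\|^2).
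$$
The same bound holds for $\langle G',D\rangle$. For $\Delta=(\theta'-\theta)/n$, the mean value theorem and (A.1) give
$$
\tfrac12\|\Delta\|^2\le\langle G-G',\Delta\rangle=\langle G-G',D\rangle\le C\nu\|\Delta\|^2 .
$$
Thus $\Delta=0$.

For Gaussian edges, maximize $\mathcal L$ over the compact set where $\Delta=(\theta-\theta^0)/n$ has norm at most a small constant $r$. On this set $\|P^\perp U_0\|_F\le Cr$, so every point is regular for large $n$. Each $\Delta_t$ has rank at most $2d+2$. By (A.1), the gain in log-likelihood over the truth is at most
$$
\tfrac12n^2\kappa_2\big(C\nu\|\Delta\|-\|\Delta\|^2/4\big).
$$
With probability tending to one, this is negative on the boundary. The maximizer is then interior, and it is not null. This proves part 2. ∎

## B Proof of Theorem 4.2

### B.1 Proof architecture

Rescale so that $\sigma=1$. In Sections B and C, write
$$
Y_t=nZ_t,\qquad \Theta_t=UY_tU^\top,\qquad S_t=X_0R_tX_0^\top.
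$$
If self-loops are not observed, generate them as auxiliary variables. Then $M_t=JA_tJ=S_t+E_t$, where the $E_t$ are independent GOE matrices on $\mathbf 1^\perp$.

On symmetric matrices that annihilate $\mathbf 1$, let $\Pi$ be the orthogonal projection onto $\{JDJ:D\text{ diagonal}\}$. With self-loops, put $\Pi=0$. Omitting the diagonal amounts to fitting it freely. Maximizing over $\alpha$ therefore turns $4\mathcal L$, up to a constant, into
$$
f(\Theta)=2\langle\Pi^\perp M,\Theta\rangle-\|\Pi^\perp\Theta\|^2=2\langle M,\Theta\rangle-\|Y\|^2-2\langle\Pi S,\Theta\rangle-2\langle\Pi E,\Theta\rangle+\|\Pi\Theta\|^2. \tag{B.1}
$$
The matrices $Je_ie_i^\top J$ have Gram matrix $(1-2/n)I+\mathbf 1\mathbf 1^\top/n^2$. For $n\ge6$, it follows that
$$
\|\Pi B\|_F^2\le2\sum_iB_{ii}^2,\qquad \|\Pi B\|_2\le2\max_i|B_{ii}|. \tag{B.2}
$$

Let $\mathcal H$ be the orthogonal complement of $\mathbf 1$ and $X_0$, and let $\bar E_t$ be the compression of $E_t$ to $\mathcal H$. Put
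$$
N=n-1-d,\qquad h=N^{1/6}.
$$
The spectral edge of $\bar E_t$ is $2h^3$, and the eigenvalue spacing there is of order $1/h$.

Since $\chi<0$, there are $c_0>0$ and a spherical cap $\mathcal C$ on which $R(w)\preceq-c_0I$. For $w\in\mathcal C$, define the compact set
$$
\mathcal N_w=\Big\{(U,Y):\ \sum_t\|Y_t-2h^3w_tI\|_F^2\le h^4,\quad \operatorname{tr}\big[U^\top\{\Pi^\perp M(w)\}U\big]\ge2kh^3-h\Big\}.
$$
Let $\partial\mathcal N_w$ be the subset where at least one constraint is an equality. Given a constant $C$, call $w$ *good* if:

- $\mathcal N_w$ is nonempty and $\|U\|_{2\to\infty}\le C/h$ on it;
- $\max_{\partial\mathcal N_w}f\le\max_{\mathcal N_w}f-5h^2$.

We show that $w$ is usually good when the top $k$ eigenvalues of $\bar E(w)$ are moderately large. For $L>0$, let
$$
\phi(w)=\min\Big\{1,\ \big(h[\lambda_k\{\bar E(w)\}-2h^3]-L\big)_+\Big\},\qquad p=\mathbb E\phi(w),\qquad d\mathbb Q_w=p^{-1}\phi(w)\,d\mathbb P .
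$$
By Lemma D.1(3), $p$ is bounded away from zero for fixed $L$. Events whose $\mathbb P$-probability tends to one therefore have the same property under $\mathbb Q_w$.

**Proposition B.1.** *For every $\varepsilon>0$ there are $C$ and $L$ such that $\mathbb Q_w(w\text{ is good})\ge1-\varepsilon$ for all $w\in\mathcal C$ and all large $n$.*

Orthogonal mixing of the layers preserves (B.1) and the law of $E$. In proving the proposition we may thus take $w=e_1$, so that $R_1\preceq-c_0I$. We write $\mathbb Q=\mathbb Q_{e_1}$ and $\lambda_j=\lambda_j(\bar E_1)$.

### B.2 A barrier for the noise

For a $k$-column frame $U$ in $\mathcal H$ and symmetric $Y_2,\dots,Y_m$, put
$$
e(U)=\sum_{j\le k}\lambda_j-\operatorname{tr}(U^\top\bar E_1U)\ge0,\qquad y^2=\sum_{t\ge2}\|Y_t\|_F^2 .
$$

**Lemma B.2.** *For every $\varepsilon>0$ there is $C$ with the following property. For every $K>0$ there is $L$ such that, for large $n$, with $\mathbb Q$-probability at least $1-\varepsilon$,*
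$$
2\sum_{t\ge2}\langle U^\top\bar E_tU,Y_t\rangle\le\Big(1-\frac K{h^2}\Big)\{4h^3e(U)+y^2\}+Ch^2
$$
*for all $U$ and all $Y_2,\dots,Y_m$ with $y\le h^2$.*

**Proof.** ■ **Step 1. Removing the conditioning.** Given $\lambda_1,\dots,\lambda_k$, the remaining eigenvalues $\xi_1\ge\xi_2\ge\cdots$ have density $g_1\propto g_2\psi$. Here
$$
g_2(\xi)\propto e^{-\sum_i\xi_i^2/4}\prod_{i<j}(\xi_i-\xi_j)_+
$$
is the ordered GOE density in dimension $N-k$, and $\psi(\xi)=\prod_{j\le k}\prod_i(\lambda_j-\xi_i)_+$ is decreasing in each coordinate.

The function $x_+$ is log-concave, so $g_2$ is log-supermodular. Hence
$$
g_1(\xi)g_2(\xi')\le g_1(\xi\wedge\xi')g_2(\xi\vee\xi').
$$
By Preston (1974), this inequality yields a coupling in which a draw from $g_1$ is coordinatewise below a draw from $g_2$.

Use a basis consisting of the top $k$ eigenvectors and a uniformly random orthonormal basis of their complement. In this basis,
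$$
\bar E_1\preceq\operatorname{diag}(\lambda_1,\dots,\lambda_k)\oplus\widetilde E,\qquad
\bar E_t=\begin{pmatrix}\Gamma_t&B_t^\top\\B_t&F_t\end{pmatrix}\ (t\ge2),\qquad U=\begin{pmatrix}W\\V\end{pmatrix}.
$$
Under $\mathbb Q$, the matrices $\widetilde E,\Gamma_t,F_t$ are GOE, the $B_t$ have standard Gaussian entries, and all are independent. Also $\lambda_k\ge z:=2h^3+L/h$, so
$$
e(U)\ge\operatorname{tr}\{V^\top(z-\widetilde E)V\}.
$$

■ **Step 2. Gaussian comparison.** Put
$$
\delta=1-K/h^2,\qquad \beta=2\delta h^3,\qquad \gamma=h^2/\beta.
$$
Write $\widetilde E=\sqrt{1-\gamma^2}\,F_0+\gamma F_1$ with independent GOE matrices $F_0,F_1$. Within this proof, set $Y_1=h^2I$. Splitting off $F_1$ will give the covariance comparison the right sign. By Step 1,
$$
\sum_{t\ge2}\langle U^\top\bar E_tU,Y_t\rangle-\beta e(U)-\frac{\delta y^2}2\le\sum_{t\ge2}\langle\Gamma_t,WY_tW^\top\rangle+\mathcal X+\mathcal D, \tag{B.3}
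$$
where
$$
\mathcal X=\sum_{t\ge1}\langle F_t,VY_tV^\top\rangle,\qquad
\mathcal D=2\sum_{t\ge2}\langle B_tWY_t,V\rangle-\beta\operatorname{tr}\{V^\top(z-\sqrt{1-\gamma^2}F_0)V\}-\frac{\delta y^2}2 .
$$
Let $D=(V^\top V)^{1/2}$. With new independent GOE matrices $\Gamma'_t$ and standard Gaussian matrices $B'_t$, define
$$
\mathcal X_1=\sum_{t\ge1}\langle\Gamma'_t,DY_tD\rangle,\qquad \mathcal X_2=2\sum_{t\ge1}\langle B'_tDY_t,V\rangle .
$$
Take two indices $(U,Y)$ and $(U^\dagger,Y^\dagger)$, and put $\Delta=V^\top V^\dagger-DD^\dagger$. The covariance of $\mathcal X+\mathcal X_1$ at these indices, minus that of $\mathcal X_2$, is
$$
2\sum_{t\ge1}\operatorname{tr}(Y_t\Delta Y_t^\dagger\Delta^\top)\ge2(h^4-yy^\dagger)\|\Delta\|_F^2\ge0 .
$$
It vanishes when the indices coincide. Slepian's inequality with varying thresholds (Ledoux and Talagrand, 1991, Corollary 3.12), applied conditionally on $F_0$ and the $B_t$, gives
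$$
\mathbb Q\{\sup(\mathcal X+\mathcal X_1+\mathcal D)>0\}\le\mathbb Q\{\sup(\mathcal X_2+\mathcal D)>0\}. \tag{B.4}
$$

■ **Step 3. The comparison process.** Concatenate all the $B_t$ and $B'_t$ into $\mathbf B$. Stack the corresponding matrices $WY_t$ and $DY_t$ into $\mathbf c$. Since $W^\top W+D^2=I$,
$$
\|\mathbf c\|_F^2=y^2+h^4\|V\|_F^2.
$$
Put $\tau=h^3-(2K+1)h$. By Lemma D.1(1), we can choose $L$ so that $z-F_0\succeq\mathbf B\mathbf B^\top/\tau$ with probability at least $1-\varepsilon/2$. For large $n$,
$$
z-\sqrt{1-\gamma^2}F_0\succeq\sqrt{1-\gamma^2}(z-F_0)+\frac{z\gamma^2}2,\qquad \frac{\beta\sqrt{1-\gamma^2}}\tau\ge\frac2\delta,\qquad \beta z\gamma^2\ge h^4 .
$$
On that event, therefore,
$$
\mathcal X_2+\mathcal D\le2\langle\mathbf c,\mathbf B^\top V\rangle-\frac2\delta\|\mathbf B^\top V\|_F^2-\frac{h^4}2\|V\|_F^2-\frac{\delta y^2}2\le0,
$$
because the first two terms sum to at most $\delta\|\mathbf c\|_F^2/2$.

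Finally, $|\mathcal X_1|$ and the first sum on the right of (B.3) are uniformly at most $Ch^2$ with probability at least $1-\varepsilon/2$. Here $C$ depends only on $\varepsilon,m,k$. The lemma follows from (B.3) and (B.4). ∎

### B.3 Proof of Proposition B.1

Constants below may depend on $\varepsilon$, but not on $K$ or $L$. Each of finitely many exceptional events has $\mathbb Q$-probability at most $\varepsilon$ for large $n$. Rescaling $\varepsilon$ at the end gives the proposition.

■ **Step 1. Vectors near the edge.** By (B.2), $\|\Pi S_t\|_2\le C$. By (B.2), Gaussian tail bounds and Lemma D.1, with probability tending to one,
$$
\|E_t\|_2\le3h^3,\quad \|\Pi M_1\|_2\le\log n,\quad \lambda_1\le2h^3+1,\quad \operatorname{tr}(2h^3+h-\bar E_1)^{-1}\le2h^3 .
$$
Let $T$ be the set of unit vectors $u\in\mathcal H$ with $u^\top\bar E_1u\ge2h^3-4h$. It lies in the ellipsoid $u^\top(2h^3+h-\bar E_1)u\le5h$. Its Gaussian width is therefore at most $\sqrt{10}\,h^2$.

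Let $\bar s$ be the trace of the compression of $\Pi S_1$ to $\mathcal H$, divided by $N$. Outside an event of $\mathbb Q$-probability $\varepsilon$, we claim that
$$
\sup_{u\in T}\|u\|_4\le\frac Ch,\qquad \sup_{u\in T}|u^\top(\Pi S_1)u-\bar s|\le\frac Ch,\qquad \max_t\sup_{u\in T}\|U_0^\top E_tu\|_2\le Ch^2. \tag{B.5}
$$
Given the spectrum of $\bar E_1$, we have $T=OT_0$, with $T_0$ fixed and $O$ a Haar rotation of $\mathcal H$. We use two facts from Vershynin (2018, Theorem 5.2.7 and Corollary 8.6.3):

- A centered 1-Lipschitz function of $O$ has sub-Gaussian norm $O(N^{-1/2})$.
- A centered process whose increments have sub-Gaussian norm at most $\kappa$ times the Euclidean distance has expected supremum at most $C\kappa$ times the Gaussian width of its index set.

Apply them to $x^\top Ou$ for $u\in T_0$ and $\|x\|_{4/3}\le1$. The second index set has width $O(n^{1/4})$, so the expected supremum is $O\{(h^2+n^{1/4})/h^3\}=O(1/h)$. Applying them to $\pm\{u^\top O^\top(\Pi S_1)Ou-\bar s\}$ gives $O(1/h)$ as well. The rows of $U_0^\top E_t$, restricted to $\mathcal H$, are standard Gaussian and independent of $T$, which gives the third expectation bound. Markov's inequality proves (B.5).

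■ **Step 2. An upper bound on $\mathcal N_w$.** Let $(U,Y)\in\mathcal N_w$, and put $a=\|U_0^\top U\|_F$. The polar decomposition of the $\mathcal H$-component of $U$ gives a frame $\widehat U$ in $\mathcal H$ with
$$
U=\widehat U+U_0U_0^\top U+O(a^2).
$$
Let $\Phi_t=\widehat U^\top\bar E_t\widehat U$. The second constraint and $R_1\preceq-c_0I$ give
$$
2kh^3-2h\le\operatorname{tr}(U^\top M_1U)\le\operatorname{tr}\Phi_1-c_0h^6a^2+Ch^3a .
$$
Since $\Phi_1\preceq(2h^3+1)I$, it follows that $a\le Ch^{-5/2}$ and $\|\Phi_1-2h^3I\|_2\le4h$. In particular, the columns of $\widehat U$ lie in $T$.

By (B.2), (B.5) and the first constraint,
$$
\|U\|_{2\to\infty}\le C/h,\qquad \|\Pi\Theta\|^2\le Ch^2,\qquad |\langle\Pi S,\Theta\rangle-2kh^3\bar s|\le Ch^2. \tag{B.6}
$$
We also have
$$
U^\top E_tU=\Phi_t+O(h^2a+h^3a^2),\qquad \langle S,\Theta\rangle\le na^2(-2c_0h^3+Ch^2).
$$
Using $\|Y\|\le Ch^3$ and completing the square in $a$,
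$$
2\langle M,\Theta\rangle\le2\langle\Phi,Y\rangle-c_0h^9a^2+Ch .
$$
For $\bar Y=Y_1-2h^3I$, the bound on $\Phi_1$ gives
$$
2\langle\Phi_1,Y_1\rangle-\|Y_1\|_F^2\le4h^3\operatorname{tr}\Phi_1-4kh^6-\tfrac12\|\bar Y\|_F^2+Ch^2 .
$$
Define
$$
f_*=4h^3\sum_{j\le k}\lambda_j-4kh^6-4kh^3\bar s.
$$
Inserting these bounds and Lemma B.2 into (B.1) gives, throughout $\mathcal N_w$,
$$
f(\Theta)\le f_*+Ch^2-2\langle\Pi E,\Theta\rangle-4Kh\,e(\widehat U)-\frac{Ky^2}{h^2}-\frac12\|\bar Y\|_F^2-c_0h^9a^2. \tag{B.7}
$$

■ **Step 3. The boundary.** If $\partial\mathcal N_w$ is nonempty, choose a maximizer $\Theta^\circ$ of $f$ on it measurably. The choice depends only on $\Pi^\perp E$, which is independent of $\Pi E$. Conditionally,
$$
\langle\Pi E,\Theta^\circ\rangle\sim N(0,2\|\Pi\Theta^\circ\|^2).
$$
With probability tending to one, its absolute value is at most $h\|\Pi\Theta^\circ\|$. By (B.6), this is at most $Ch^2$.

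If the first constraint is tight, then $y^2+\|\bar Y\|_F^2=h^4$. If the second is tight, then
$$
2kh^3-h\ge\operatorname{tr}\Phi_1-Ch^6a^2-C\log n .
$$
Since $\operatorname{tr}\Phi_1\ge2kh^3-e(\widehat U)$, this gives $e(\widehat U)+Ch^6a^2\ge h/2$. In either case, (B.7) implies for large $n$ that
$$
\max_{\partial\mathcal N_w}f\le f_*+(C-K)h^2. \tag{B.8}
$$

■ **Step 4. The center.** Let $P_*$ project onto the top $k$ eigenvectors of $\bar E_1$. The point $\Theta_*=(2h^3P_*,0,\dots,0)$ lies in $\mathcal N_w$. By (B.1) and (B.6),
$$
f(\Theta_*)\ge f_*-Ch^2-4h^3\langle E_1,B\rangle,\qquad B=\Pi P_* .
$$
The projection $P_*$ is uniformly distributed in $\mathcal H$. Hence $\sum_i(P_*)_{ii}^2=O_p(n^{-1})$ and $\|B\|_F=O_p(n^{-1/2})$. Split $E_1$ into three parts.

- The part $E_1-\bar E_1$ is Gaussian and independent of $B$. It contributes $O_p(n^{-1/2})$.
- The part $\bar E_1P_*$ has diagonal entries bounded in absolute value by $\|\bar E_1\|_2(P_*)_{ii}$. By (B.2), it contributes at most $\|\Pi(\bar E_1P_*)\|_F\|B\|_F=O_p(n^{-1/2})$.
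- Given $P_*$ and the spectrum, $\bar E_1P_*^\perp$ is a Haar conjugate in dimension $N-k$. Its trace and norm are $O_p(\sqrt n)$. Its contribution therefore has conditional mean $O_p(\|B\|_F)$, and fluctuations of the same order by concentration on the rotation group.

Thus $h^3\langle E_1,B\rangle=O_p(1)$, and $f(\Theta_*)\ge f_*-Ch^2$ outside the exceptional events. Choose $K$ so large that this exceeds the bound (B.8) by $5h^2$. Then choose $L$ from Lemma B.2. ∎

### B.4 Completing the proof of Theorem 4.2

Let $dw$ be the uniform probability measure on $\mathcal C$. By Lemma D.2 and dominated convergence, the variance of $\int\phi(w)\,dw$ tends to zero. So $\int\phi\,dw\ge p/2$ with probability tending to one.

By Proposition B.1 and Markov's inequality, the integral of $\phi$ over the points that are not good is at most $p/4$ with probability at least $1-4\varepsilon$. On these two events, the good points have measure at least $p/4$. A maximal $2/h$-separated set of good points then has at least $ch^{m-1}$ elements.

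On $\mathcal N_w$, the vector $(\operatorname{tr}Y_t)_t$ is within $\sqrt k\,h^2$ of $2kh^3w$. The sets $\mathcal N_w$ at separated points are therefore disjoint. Each contains an interior maximizer of $f$. With the optimal $\alpha$, this is a local maximum of $\mathcal L$ satisfying the stated norm bounds.

A path leaving $\mathcal N_w$ meets $\partial\mathcal N_w$. There $\mathcal L$ is lower than at the maximizer by at least $5h^2/4\ge n^{1/3}$. ∎

## C Proof of Theorem 4.3

The lower bound follows from Theorem 4.2. For the upper bound, work on $\mathbf 1^\perp$ and redefine $N=n-1$ and $h=N^{1/6}$. With $r=(R_1,\dots,R_m)\in\mathbb R^m$,
$$
M(w)=n(r^\top w)U_0U_0^\top+E(w).
$$

■ **Step 1. Reduction to a Gaussian field.** By Theorem 4.1 and Step 4 of its proof, with probability tending to one every local maximum but one has $0<\|Y\|\le Ch^3$. Write $Y=\lambda w$ with $\lambda>0$ and $\|w\|_2=1$. Then
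$$
f=2\lambda H(u,w)-\lambda^2,\qquad H(u,w)=u^\top M(w)u.
$$
So $(u,w)$ is a local maximum of $H$ on a product of spheres, and
$$
\lambda=\lambda_1\{M(w)\}\ge n\,r^\top w-\|E(w)\|_2.
$$
It suffices to show that the expected number of local maxima of $H$ with $r^\top w\le Ch^{-3}$ is $O(h^{m-1})$.

■ **Step 2. The Kac–Rice formula.** Fix $(u,w)$ and an orthonormal basis $\tau_1,\dots,\tau_{m-1}$ of $w^\perp$. Put $s=n(U_0^\top u)^2$ and $r_\perp=r-(r^\top w)w$.

The derivatives of $H$ in $w$ are $u^\top M(\tau_j)u\sim N(s\,r^\top\tau_j,2)$. The vectors $b_j=(I-uu^\top)M(\tau_j)u$ are Gaussian with identity covariance on $u^\perp$. All these variables are independent of each other and of $M(w)$.

With $\lambda=H(u,w)$, the Hessian has diagonal blocks $-2\{\lambda-M(w)\}|_{u^\perp}$ and $-\lambda I$, and off-diagonal columns $2b_j$. When the first block is negative definite, the negative of its Schur complement has diagonal entries
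$$
\lambda-2b_j^\top\big[\{\lambda-M(w)\}|_{u^\perp}\big]^{-1}b_j.
$$

The gradient of $H$ is a nondegenerate Gaussian vector at every point. Critical points are therefore almost surely nondegenerate, and the weighted Kac–Rice formula applies (Azaïs and Wschebor, 2009, Chapter 6). Factor the Hessian determinant through the Schur complement, and bound the determinant of the complement by Hadamard's inequality. By Anderson's (1955) inequality, centering the $b_j$ can only increase this bound.

For fixed $w$, the remaining integral over $u$ is the weighted Kac–Rice formula for the local maxima of $H(\cdot,w)$. These are the two unit top eigenvectors of $M(w)$. The expected count is therefore at most
$$
C\int_{r^\top w\le Ch^{-3}}\mathbb E\Big[e^{-s^2\|r_\perp\|_2^2/4}\Big(\lambda_1-2\sum_{j\ge2}\frac{g_j^2}{\lambda_1-\lambda_j}\Big)_+^{m-1}\Big]dw, \tag{C.1}
$$
where we also used Jensen's inequality. Here the $\lambda_j$ are the eigenvalues of $M(w)$, $s$ is evaluated at its top eigenvector, and the $g_j$ are independent standard normal variables.

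■ **Step 3. The integrand.** Let $\xi_j$ be the eigenvalues of $E(w)$. Then $\lambda_1\le\xi_1+s(r^\top w)_+$, and $\lambda_j\ge\xi_{j+1}$ by interlacing. Put
$$
x=h(\xi_1-2h^3)_++s\,\mathbb 1\{r^\top w>0\},\qquad z=2h^3+(1+x)/h .
$$
For large $n$, we have $z\ge\lambda_1$ and $z\ge\xi_1+1/h$. After relabeling the normal variables, the expression in parentheses in (C.1) is at most
$$
z-2g^\top\{z-E(w)\}^{-1}g+2h(g_1^2+g_2^2).
$$
Here $g$ is a standard Gaussian vector independent of $E(w)$, with coordinates $g_j$ in its eigenbasis.

Tridiagonalize $E(w)$ starting from $g/\|g\|_2$, with entries $a_i,\beta_i$ as in Section D, and put $\beta_0=\|g\|_2$. Let $l=\lceil h^2\rceil$ and $v_i=(1-i/l)_+$ for $i\ge0$. Apply $g^\top A^{-1}g\ge2g^\top v-v^\top Av$ with $v=(v_i)_{i\ge1}$:
$$
\begin{aligned}
z-2g^\top\{z-E(w)\}^{-1}g&\le z\Big(1+2\sum_{i\ge1}v_i^2\Big)-4\sum_{i\ge0}\beta_iv_iv_{i+1}-2\sum_{i\ge1}a_iv_i^2\\
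&\le2h^3\sum_{i\ge0}(v_i-v_{i+1})^2+\frac{(1+x)(1+2l)}h+|\Xi|,
\end{aligned}
$$
where
$$
\Xi=4\sum_{i\ge0}(\beta_i-h^3)v_iv_{i+1}+2\sum_{i\ge1}a_iv_i^2.
$$
The first term equals $2h^3/l=O(h)$. The variable $\Xi$ is a sum of $O(h^2)$ independent, uniformly sub-Gaussian terms with means $O(1/h)$. Every fixed moment of $\Xi/h$ is therefore bounded.

The moments of $h(\xi_1-2h^3)_+$ are bounded by the upper tail estimate of Ledoux and Rider (2010, Theorem 1) and Gaussian concentration. If $0<r^\top w\le Ch^{-3}$, then $\|r_\perp\|_2\ge\|r\|_2/2$, so the exponential factor absorbs all powers of $s$. Thus (C.1) is $O(h^{m-1})$, and Markov's inequality finishes the proof. ∎

## D Technical lemmas

A GOE matrix of dimension $N=h^6$ can be tridiagonalized from any independent starting vector (Trotter, 1984). The resulting entries are independent. The diagonal entries are $a_i\sim N(0,2)$, and the off-diagonal entry $\beta_i$ has the chi distribution with $N-i$ degrees of freedom. For $i=O(h^2)$, we have $\mathbb E\beta_i=h^3+O(1/h)$, and the centered $\beta_i$ are uniformly sub-Gaussian.

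**Lemma D.1.** *Let $F$ be GOE of dimension $N-O(1)$, and let $\mathbf B$ be an independent standard Gaussian matrix with a fixed number of columns.*

1. *For fixed $a\ge0$, $\lambda_1\{F+\mathbf B\mathbf B^\top/(h^3-ah)\}\le2h^3+O_p(1/h)$.*
2. *With probability tending to one, $\operatorname{tr}(2h^3+h-F)^{-1}\le2h^3$.*
3. *For fixed $k$ and $L$, $\liminf_N\mathbb P\{\lambda_k(F)\ge2h^3+L/h\}>0$.*

**Proof.** (1) With probability tending to one, the perturbation is at most $\{h^3+(a+1)h\}P_{\mathbf B}$, where $P_{\mathbf B}$ projects onto the range of $\mathbf B$. Bloemendal and Virág (2016, Theorem 1.2) prove that $N^{1/6}(\lambda_1-2\sqrt N)$ converges in law for a GOE matrix plus $\sqrt N(1+bN^{-1/3})$ times a projection of fixed rank, for any convergent sequence $b$. Rotation invariance gives the claim.

(2) Put $A=(2h^3+h-F)^{-1}$. Part 1, with one column $g$ and $a=0$, gives $A\succ0$ and $g^\top Ag\le h^3$ with probability tending to one. By Paley–Zygmund, $g^\top Ag\ge\operatorname{tr}A/2$ has conditional probability at least $1/12$ whenever $A\succ0$. The claim follows.

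(3) Let $l=\lceil h^2\rceil$. In the tridiagonal model, take $k$ disjoint, nonadjacent blocks of length $l$ among the first $k(l+1)$ indices. On each block, take the unit vector proportional to $\sin\{\pi i/(l+1)\}$.

The $k$ Rayleigh quotients are independent, and the cross terms vanish. Each quotient has off-diagonal part
$$
2h^3\cos\{\pi/(l+1)\}+O_p(1/h)=2h^3+O_p(1/h).
$$
Its diagonal part is an independent centered normal variable with variance at least $2/l$. So all $k$ quotients exceed $2h^3+L/h$ with probability bounded away from zero. The min–max principle finishes the proof. ∎

**Lemma D.2.** *For fixed $L$ and unit vectors $w\ne\pm w'$, $\operatorname{Cov}\{\phi(w),\phi(w')\}\to0$.*

**Proof.** View $\phi$ as a function of a GOE matrix $F$, and let $\phi_j$ be its component in the $j$th Wiener chaos. The covariance is
$$
\sum_{j\ge1}(w^\top w')^j\,\mathbb E\phi_j^2,\qquad\text{where }\sum_j\mathbb E\phi_j^2\le1.
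$$
It suffices to show that $\mathbb E\phi_j^2\to0$ for each fixed $j\ge1$.

The polynomial $\phi_j$ is invariant under conjugation, so it is a polynomial in $\operatorname{tr}F,\dots,\operatorname{tr}F^j$. Hence $\nabla\phi_j=q(F)$ for a polynomial $q$ of degree less than $j$, with random coefficients.

Fix $j$ disjoint closed intervals of positive length in $(-2,2)$. By the semicircle law and Gaussian concentration, outside an event of exponentially small probability, each interval contains at least $c_jN$ eigenvalues of $F/\sqrt N$, and $\|F\|_2\le3\sqrt N$. In each interval, choose the eigenvalue at which $|q|$ is smallest. Lagrange interpolation at these points gives
$$
\|q(F)\|_2\le C_jN^{-1/2}\|q(F)\|_F .
$$
The gradient of $\phi$ has nuclear norm at most $h$. Gaussian integration by parts, with Cauchy–Schwarz on the exceptional event, gives
$$
j\,\mathbb E\phi_j^2=2\,\mathbb E\langle\nabla\phi,\nabla\phi_j\rangle\le C_jh^{-2}\big(\mathbb E\|\nabla\phi_j\|_F^2\big)^{1/2}=C_jh^{-2}\big(j\,\mathbb E\phi_j^2/2\big)^{1/2}.
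$$
Thus $\mathbb E\phi_j^2=O(h^{-4})$. ∎

**Proof of Proposition 3.1.** Almost surely, $R_1$ has simple spectrum and $R_2$ has no zero entry in the eigenbasis of $R_1$. This excludes proper common invariant subspaces.

The positive semidefinite cone has statistical dimension $q/2$. By Amelunxen et al. (2014, Theorem I), a uniformly random subspace of dimension at most $q/2-a$ meets this cone only at zero with probability at least $1-\varepsilon$.

For $m\le q/2-a$, apply this to the span of the $R_t$, which are almost surely linearly independent. It gives $\chi>0$. For $m\ge q/2+a$, apply it to the orthogonal complement of the span. By the separating hyperplane theorem, the span then contains a definite matrix, so $\chi<0$. ∎

## References

Amelunxen, D., Lotz, M., McCoy, M. B. and Tropp, J. A. (2014). Living on the edge: phase transitions in convex programs with random data. *Inf. Inference* 3, 224–294.

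Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* 6, 170–176.

Azaïs, J.-M. and Wschebor, M. (2009). *Level Sets and Extrema of Random Processes and Fields.* Wiley.

Bao, Z. and Cipolloni, G. (2025). Numerical radius of non-Hermitian random matrices. arXiv:2510.02667.

Ben Arous, G., Mei, S., Montanari, A. and Nica, M. (2019). The landscape of the spiked tensor model. *Comm. Pure Appl. Math.* 72, 2282–2330.

Bloemendal, A. and Virág, B. (2016). Limits of spiked random matrices II. *Ann. Probab.* 44, 2726–2769.

Bordenave, C., Lugosi, G. and Zhivotovskiy, N. (2020). Noise sensitivity of the top eigenvector of a Wigner matrix. *Probab. Theory Related Fields* 177, 1103–1135.

Chatterjee, S. (2014). *Superconcentration and Related Topics.* Springer.

Cheng, S. H. and Higham, N. J. (1999). The nearest definite pair for the Hermitian generalized eigenvalue problem. *Linear Algebra Appl.* 302–303, 63–76.

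Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I. North-Holland.

Draisma, J. and Horobeţ, E. (2016). The average number of critical rank-one approximations to a tensor. *Linear Multilinear Algebra* 64. arXiv:1408.3507.

Frandsen, A. and Ge, R. (2022). Optimization landscape of Tucker decomposition. *Math. Program.* 193. arXiv:2006.16297.

Ge, R., Jin, C. and Zheng, Y. (2017). No spurious local minima in nonconvex low rank problems: a unified geometric analysis. *Proc. ICML.*

Helmke, U. and Shayman, M. A. (1995). Critical points of matrix least squares distance functions. *Linear Algebra Appl.* 215, 1–19.

Latała, R. (2005). Some estimates of norms of random matrices. *Proc. Amer. Math. Soc.* 133, 1273–1282.

Ledoux, M. and Rider, B. (2010). Small deviations for beta ensembles. *Electron. J. Probab.* 15, 1319–1343.

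Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces.* Springer.

Liu, Z., Xu, G. and Zhang, H. (2026). Unfolding and fusion: debiased inference for generalized multilayer latent space models. arXiv:2602.19129.

Ma, Z., Ma, Z. and Yuan, H. (2020). Universal latent space model fitting for large networks with edge covariates. *J. Mach. Learn. Res.* 21(4), 1–67.

Preston, C. J. (1974). A generalization of the FKG inequalities. *Comm. Math. Phys.* 36, 233–241.

Tian, Y., Sun, J. and He, Y. (2026). Bridging theory and practice: statistical inference for latent space models of networks. arXiv:2605.08677.

Trotter, H. F. (1984). Eigenvalue distributions of large Hermitian matrices; Wigner's semi-circle law and a theorem of Kac, Murdock, and Szegő. *Adv. Math.* 54, 67–82.

Vershynin, R. (2018). *High-Dimensional Probability.* Cambridge University Press.

Xie, F. and Huang, H.-H. (2026). Subspace inference for multilayer latent space networks: intrinsic geometry and one-step estimator. arXiv:2611.26985.

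Zhang, X., Xue, S. and Zhu, J. (2020). A flexible latent space model for multilayer networks. *Proc. ICML*, 11288–11297.
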